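\documentclass[letterpaper,aps,prl,onecolumn,notitlepage,nofootinbib,10pt]{revtex4-1}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof for quantum identity testing via Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Yu's theorem that identity testing of $n$-qubit states with two-outcome Pauli measurements takes $4^n/\epsilon^2$ copies, up to a factor polynomial in $n$. The tester is a single nonadaptive loop analyzed by one counting step, and it lowers that factor from $n^4$ to $n^2$.
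\end{abstract}

\maketitle

\section{Introduction}

Anyone who builds a quantum device has to check the states it prepares \cite{MdW}. One way is tomography, which learns a $d$-dimensional state to trace distance $\epsilon$ from $\Theta(d^2/\epsilon^2)$ jointly measured copies \cite{HHJ,OW16}. Identity testing asks only whether two states are equal or $\epsilon$-far. As with classical distributions \cite{BFR}, this is cheaper than learning. It takes $\Theta(d/\epsilon^2)$ copies with joint measurements \cite{OW15,BOW}, and testing against a known state takes $\Theta(d^{3/2}/\epsilon^2)$ copies when they are measured one at a time \cite{BCL,CHLL}.

Those protocols entangle many qubits, whereas a Pauli observable can be measured qubit by qubit. Yu \cite{Yu} showed that $\cO(n^4 4^n/\epsilon^2)$ two-outcome Pauli measurements suffice for $n$ qubits, and noted that the exponent $4$ on $n$ can be replaced by any number above $3$. The same paper sketches a lower bound of $\Omega(4^n/\epsilon^2)$. General lower bound frameworks have since given this bound for arbitrary two-outcome measurements, both nonadaptive \cite{LA} and adaptive \cite{ADLY}.

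Yu's tester comes from work on collections of distributions \cite{LRR,DK} and is an instance of Levin's work investment strategy \cite{Levin,Gol}. The Pauli coefficients of the difference of the two states are sorted into dyadic levels, and each level receives its own number of trials and its own error budget. A weighted pigeonhole argument finds a well-populated level, and a further argument shows that this level can be taken among those tested. Geometric levels also underlie the recent Frobenius distance estimator of \cite{GGHSS} and the mixedness tester for Pauli basis measurements of \cite{ADLY}. We show that Yu's theorem can be proved without any of these steps.

\subsection{Our results}

\begin{prob}\label{identity}
Let $0<\epsilon<2$. From copies of two unknown $n$-qubit states $\rho$ and $\sigma$, answer ``Yes'' if $\rho=\sigma$ and ``No'' if $\|\rho-\sigma\|_1>\epsilon$, with error probability at most $1/3$ in each case.
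\end{prob}

For $\epsilon\geq2$ the second case cannot occur. As usual, a majority vote over $\cO(\log(1/\delta))$ runs reduces the error to $\delta$. We prove the main theorem of \cite{Yu} in the following form.

\begin{thm}\label{main}
With two-outcome Pauli measurements, Problem \ref{identity} has sample complexity $4^n/\epsilon^2$ up to a factor $\mathrm{poly}(n)$. More precisely, a nonadaptive tester solves it with $\cO(n^2 4^n/\epsilon^2)$ copies, and every tester, adaptive or not, needs at least $(4^n-1)/(12\epsilon^2)$ copies.
\end{thm}

The tester draws random Pauli operators and spends on the $j$th one a number of copies proportional to $1/j$. The number of rounds that can detect a given coefficient is then proportional to its square. So the detection probabilities add up to the sum in Parseval's identity, and we never need to ask how that sum is spread over the coefficients.

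The closest earlier ideas are precision sampling \cite{AKO}, which estimates a sum by giving each term a random precision, and the refinement of Levin's strategy in \cite{BRY}, which keeps the dyadic levels but adds up their contributions. Our schedule is a variant of precision sampling in which the precisions are fixed and the terms are random. The lower bound uses the hard states of \cite{Yu} and the standard relative entropy argument for bandits \cite{ACFS}.

The last subsection is a supplement and is not used for Theorem \ref{main}. It proves an upper bound by a different method, which is adaptive and saves one more factor of $n$.

\begin{thm}\label{adaptive}
Problem \ref{identity} can be solved with $\cO(n4^n/\epsilon^2)$ adaptive two-outcome Pauli measurements.
\end{thm}

\section{Preliminaries}

Let $\cP=\{\sigma_I,\sigma_X,\sigma_Y,\sigma_Z\}^{\otimes n}$ be the set of $n$-qubit Pauli operators, and let $m=|\cP|=4^n$. To \emph{measure} $P\in\cP$ on a state $\tau$ is to apply the POVM $\{(I+P)/2,(I-P)/2\}$ to a fresh copy of $\tau$. The outcome is a sign $\pm1$ with mean $\tr(P\tau)$. Testers may be randomized, and an \emph{adaptive} tester may choose each measurement after seeing the earlier outcomes.

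Put $\Delta_P=\tr(P\rho)-\tr(P\sigma)$. The matrices $2^{-n/2}P$ form an orthonormal basis for the Hilbert--Schmidt inner product. Parseval's identity and the Cauchy--Schwarz inequality for the $2^n$ eigenvalues of $\rho-\sigma$ give
\begin{equation}\label{parseval}
\sum_{P\in\cP}\Delta_P^2=2^n\|\rho-\sigma\|_2^2\geq\|\rho-\sigma\|_1^2 .
\end{equation}

We use two textbook inequalities. Pinsker's inequality \cite{CT} says that the relative entropy $D(p\|q)=\E_p\ln(dp/dq)$ is at least $2(p(A)-q(A))^2$ for every event $A$. Hoeffding's inequality \cite{Hoe} says that a sum of $k$ independent signs differs from its mean by $a>0$ or more with probability at most $2e^{-a^2/(2k)}$. With $k=2N$ and $a=Nt$, the latter reads as follows.

\begin{observation}\label{hoeffding}
Measure $P$ on $N$ copies of $\rho$ and on $N$ copies of $\sigma$, and let $\widehat\Delta$ be the first average outcome minus the second. Then $\Pr[\,|\widehat\Delta-\Delta_P|\geq t\,]\leq2e^{-Nt^2/4}$ for all $t>0$.
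\end{observation}

\section{Quantum Identity Testing}

The next two subsections prove the two halves of Theorem \ref{main}.

\subsection{Upper bound}

\begin{algorithm}[H]
\Input{Copies of $n$-qubit states $\rho$ and $\sigma$, and $0<\epsilon<2$.}
\Output{An answer to Problem \ref{identity}.}
Set $M=3m$\;
\For{$j\gets1$ \KwTo $M$}{
  Set $t_j=\frac{\epsilon}{2}\sqrt{j/M}$ and $N_j=\lceil4\ln(12M)/t_j^2\rceil$\;
  Draw $P_j\in\cP$ uniformly and independently\;
  Estimate $\Delta_{P_j}$ by $\widehat\Delta_j$ as in Observation \ref{hoeffding}, using $N_j$ copies of each state\;
}
Answer ``Yes'' if $|\widehat\Delta_j|<t_j$ for every $j$, and ``No'' otherwise\;
\caption{\textsf{Identity test with a harmonic schedule}}
\end{algorithm}

By Observation \ref{hoeffding} and a union bound, with probability at least $5/6$ we have
\begin{equation}\label{accurate}
|\widehat\Delta_j-\Delta_{P_j}|<t_j\qquad\text{for all }j.
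\end{equation}
If $\rho=\sigma$, then \eqref{accurate} says that the answer is ``Yes''.

Suppose instead that $\|\rho-\sigma\|_1>\epsilon$. The weights $w_P=\Delta_P^2/\sum_Q\Delta_Q^2$ sum to $1$, and $\Delta_P^2\geq\epsilon^2w_P$ by \eqref{parseval}. Call round $j$ a \emph{hit} if $j\leq Mw_{P_j}$. A hit has $|\Delta_{P_j}|\geq2t_j$, so together with \eqref{accurate} it forces the answer ``No''. Each $P$ would be a hit in exactly $\lfloor Mw_P\rfloor$ of the $M$ rounds. Hence
\begin{equation*}
\sum_{j=1}^M\Pr[\text{round $j$ is a hit}]=\frac1m\sum_{P\in\cP}\lfloor Mw_P\rfloor\geq\frac{M-m}{m}=2 .
\end{equation*}
The rounds are independent and $1-x\leq e^{-x}$, so the probability of having no hit is at most $e^{-2}<1/6$. The answer is therefore ``No'' with probability at least $2/3$.

No choice of measurement depends on an outcome, and the number of copies is
\begin{equation*}
2\sum_{j=1}^MN_j\leq2M+\frac{32M\ln(12M)}{\epsilon^2}\sum_{j=1}^M\frac1j=\cO\Big(\frac{n^24^n}{\epsilon^2}\Big).
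\end{equation*}

\subsection{Lower bound}

Take any tester that uses at most $N$ copies, and assume first that $\epsilon\leq1/2$. Put $\gamma=\sqrt2\,\epsilon$ and fix $\rho=I/2^n$. The tester must distinguish $\sigma=\rho$ from each of the states
\begin{equation*}
\tau_P=\frac{I+\gamma P}{2^n},\qquad P\in\cP\setminus\{I\},
\end{equation*}
since $\|\rho-\tau_P\|_1=\gamma>\epsilon$. Measurements on $\rho$ and measurements of $I$ can be simulated without copies. After padding, we may thus assume that the tester measures exactly $N$ operators $Q_1,\dots,Q_N\neq I$, all on $\sigma$. Its random seed and the outcomes $x_1,\dots,x_N$ determine the $Q_i$ and the answer. Let $p_0$ and $p_P$ be the joint laws of the seed and the outcomes for $\sigma=\rho$ and $\sigma=\tau_P$, respectively.

Given the past, $x_i$ is a fair sign under $p_0$. Under $p_P$ it has mean $\gamma$ if $Q_i=P$ and is fair otherwise. Therefore
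\begin{equation*}
\frac{dp_P}{dp_0}=\prod_{i:\,Q_i=P}(1+\gamma x_i).
\end{equation*}
However the $Q_i$ are chosen, each $i$ occurs in exactly one of these products. The probabilities of ``Yes'' under $p_0$ and $p_P$ differ by at least $1/3$, so Pinsker's inequality gives
\begin{equation*}
\frac29(m-1)\leq\sum_{P\neq I}D(p_0\|p_P)=-\sum_{i=1}^N\E_{p_0}\ln(1+\gamma x_i)=-\frac N2\ln(1-\gamma^2)\leq N\gamma^2,
\end{equation*}
where the last step uses $\gamma^2\leq1/2$. Thus $N\geq(m-1)/(9\epsilon^2)$.

For $1/2<\epsilon<2$ and $P\neq I$, use the two states $(I\pm P)/2^n$, which are at distance $2$. Until $P$ is measured, both behave exactly like $I/2^n$. So on input $\rho=\sigma=I/2^n$ the tester must measure $P$ with probability at least $1/3$. Summing over $P$ gives $N\geq(m-1)/3\geq(m-1)/(12\epsilon^2)$. This completes the proof of Theorem \ref{main}. \qed

\subsection{An adaptive upper bound}

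We now prove Theorem \ref{adaptive}. As in \cite{GGHSS}, we regard each $P$ as a $\pm1$ coin with mean $\mu_P=\Delta_P/2$. To toss it, pick $\rho$ or $\sigma$ with equal probability, measure $P$, and negate the outcome if $\sigma$ was picked. Our test repeats the following \emph{step} on an even integer $s\geq0$:
\begin{center}
toss the coin $s^2$ times, and replace $s$ by the absolute value $s'$ of the sum.
\end{center}
Note that $s'$ is again even. Random walk rules for finding biased coins appear in \cite{CK,LV}, and the use of likelihood ratios in sequential tests goes back to Wald \cite{Wald}. We are not aware of an earlier use of this particular step.

A sum of $2k\geq2$ fair signs has mean absolute value $2k\binom{2k}{k}4^{-k}$ by de Moivre's formula \cite{DZ}, and $\binom{2k}{k}4^{-k}\leq1/\sqrt{\pi k}$ by Wallis's inequality. For a fair coin, therefore,
\begin{equation}\label{fair}
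\E\,s'^2=s^2,\qquad\E\,s'\leq\sqrt{2/\pi}\;s\leq e^{-1/5}s .
\end{equation}
For a coin with mean $\mu$, the probability of a possible value $s'=u$ is its probability for a fair coin multiplied by
\begin{equation*}
(1-\mu^2)^{(s^2-u)/2}\cdot\frac{(1+\mu)^u+(1-\mu)^u}{2}\leq e^{-\mu^2(s^2-u)/2}\cdot e^{\mu^2u(u-1)/2}=e^{\mu^2(u^2-s^2)/2}.
\end{equation*}
Here we expanded the fraction as $\sum_k\binom{u}{2k}\mu^{2k}$ and used $\binom{u}{2k}\leq\binom u2^k/k!$. Weighting these probabilities by $e^{-\mu^2u^2/2}$ and summing over $u$ gives
\begin{equation}\label{biased}
\E\,e^{-\mu^2s'^2/2}\leq e^{-\mu^2s^2/2}.
\end{equation}

Let $h=2\lceil2/\epsilon\rceil$ and $r=\lceil5\ln(12m)\rceil$. For each $P\in\cP$, start from $s=h$, perform $r$ steps with coin $P$, and call the result $s_P$. Answer ``Yes'' if $s_P\leq h/2$ for every $P$, and ``No'' otherwise. If the total number of tosses is about to exceed $6mrh^2=\cO(n4^n/\epsilon^2)$, stop early and answer ``No''. In the analysis, all random variables refer to the process without this cutoff.

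If $\rho=\sigma$, then by \eqref{fair} the expected number of tosses is $mrh^2$, and $\E\sum_Ps_P\leq me^{-r/5}h\leq h/12$. By Markov's inequality, each of the two reasons for answering ``No'' has probability at most $1/6$.

If $\|\rho-\sigma\|_1>\epsilon$, then $V=h^2\sum_P\mu_P^2>4$ by \eqref{parseval}. By \eqref{biased} and the independence of the coins, $Z=\prod_Pe^{-\mu_P^2s_P^2/2}$ has mean at most $e^{-V/2}$. The answer ``Yes'' requires $Z\geq e^{-V/8}$, so by Markov's inequality it has probability at most $e^{-3V/8}<e^{-3/2}<1/3$. \qed

\begin{thebibliography}{99}
\bibitem{MdW} A. Montanaro and R. de Wolf, ``A survey of quantum property testing,'' Theory of Computing Graduate Surveys 7 (2016).
\bibitem{HHJ} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, ``Sample-optimal tomography of quantum states,'' STOC (2016).
\bibitem{OW16} R. O'Donnell and J. Wright, ``Efficient quantum tomography,'' STOC (2016).
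\bibitem{BFR} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, ``Testing that distributions are close,'' FOCS (2000).
\bibitem{OW15} R. O'Donnell and J. Wright, ``Quantum spectrum testing,'' STOC (2015).
\bibitem{BOW} C. B\u{a}descu, R. O'Donnell, and J. Wright, ``Quantum state certification,'' STOC (2019).
\bibitem{BCL} S. Bubeck, S. Chen, and J. Li, ``Entanglement is necessary for optimal quantum property testing,'' arXiv:2004.07869 (2020).
\bibitem{CHLL} S. Chen, B. Huang, J. Li, and A. Liu, ``Tight bounds for quantum state certification with incoherent measurements,'' arXiv:2204.07155 (2022).
\bibitem{Yu} N. Yu, ``Sample `optimal' quantum identity testing via Pauli measurements,'' arXiv:2009.11518 (2020). Our comparisons refer to this version. See also ``Almost tight sample complexity analysis of quantum identity testing by Pauli measurements,'' IEEE Trans. Inf. Theory (2023).
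\bibitem{LA} Y. Liu and J. Acharya, ``Quantum state testing with restricted measurements,'' arXiv:2408.17439 (2024).
\bibitem{ADLY} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, ``Near-optimal mixedness testing with Pauli measurements,'' arXiv:2608.18839 (2026).
\bibitem{LRR} R. Levi, D. Ron, and R. Rubinfeld, ``Testing properties of collections of distributions,'' Theory of Computing 9, 295--347 (2013).
\bibitem{DK} I. Diakonikolas and D. M. Kane, ``A new approach for testing properties of discrete distributions,'' FOCS (2016).
\bibitem{Levin} L. A. Levin, ``One-way functions and pseudorandom generators,'' STOC (1985).
\bibitem{Gol} O. Goldreich, ``On multiple input problems in property testing,'' ECCC TR13-067 (2013).
\bibitem{GGHSS} S. Grewal, M. Gupta, W. He, A. Sen, and M. Singhal, ``Nearly time-optimal pure state tomography with Pauli measurements,'' arXiv:2601.04444 (2026).
\bibitem{AKO} A. Andoni, R. Krauthgamer, and K. Onak, ``Streaming algorithms via precision sampling,'' FOCS (2011), arXiv:1011.1263.
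\bibitem{BRY} P. Berman, S. Raskhodnikova, and G. Yaroslavtsev, ``$L_p$-testing,'' STOC (2014).
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' SIAM J. Comput. 32, 48--77 (2002).
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).
\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' J. Amer. Statist. Assoc. 58, 13--30 (1963).
\bibitem{CK} K. Chandrasekaran and R. Karp, ``Finding a most biased coin with fewest flips,'' arXiv:1202.3639 (2012).
\bibitem{LV} J. C. H. Lee and P. Valiant, ``Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins,'' arXiv:1904.09228 (2019).
\bibitem{Wald} A. Wald, \emph{Sequential Analysis} (Wiley, 1947).
\bibitem{DZ} P. Diaconis and S. Zabell, ``Closed form summation for classical distributions: variations on a theme of de Moivre,'' Statist. Sci. 6, 284--302 (1991).
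\end{thebibliography}

\end{document}
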